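# Scaling Laws of SignSGD Beyond Stability: From Lattice Resonance to the Best Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear regression with a diagonal power-law covariance, capacity exponent $\beta>2$ and relative difficulty $s$, Li et al. (2026) obtain the rate $D^{-2s/(2s+1)}$ for SignSGD with a constant learning rate and $D$ samples. They tune within the stable regime and argue that the unstable regime is suboptimal. We determine how far this rate improves when all constant learning rates and batch sizes are allowed. The answer depends on the arithmetic of the target. We first prove a two-sided scaling law for the last iterate, in which the distance from the target to a lattice replaces their oscillation floor. For $s<1$ and almost every target with independent random coefficients of bounded density, the optimal risk is of order $(D\log^{\beta/2-1}D)^{-2s/(2s+1)}$, and only unstable hyperparameters attain it. For $s>1$, such targets admit no improvement. Finally, we find the largest data exponent that any target permits. It is attained by every target whose entries are signed powers of two, and all intermediate exponents occur. The data-scaling results hold both for Gaussian gradient noise and for true mini-batch gradients with Gaussian features.

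## 1 Introduction

Scaling laws compare optimizers by the loss they reach after tuning, so their conclusions depend on the range of hyperparameters searched. Li et al. (2026) carry out such a comparison for SignSGD (Bernstein et al., 2018),

$$\boldsymbol\theta_{k+1}=\boldsymbol\theta_k-\eta\,\mathrm{sgn}(\mathbf g_k),\qquad \boldsymbol\theta_0=\mathbf 0,\tag{1}$$

with a constant learning rate $\eta$ and batch size $B$. After burn-in, their phase diagram has two regimes. The stable regime $\eta\sqrt B\lesssim1$ has loss floor $\eta/\sqrt B$ and yields the data rate $D^{-2s/(2s+1)}$. The unstable regime $\eta\sqrt B\gtrsim1$ is assigned the floor $\eta^2$. They observe erratic losses there and exclude it from their optimization.

Related analyses do not settle whether this exclusion costs anything. Xiao et al. (2024) and Kim et al. (2026) study continuous-time descriptions of SignSGD. Wang et al. (2026) treat general learning-rate schedules in an SDE model, again under $\eta\sqrt B\lesssim1$. Kunstner & Bach (2025) and Benhaim et al. (2026) handle the oscillations of deterministic sign descent through modeling assumptions. Singh et al. (2026) compute a stationary floor under multiplicative noise.

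Our starting point is the elementary fact that every coordinate of $\boldsymbol\theta_K$ lies in $\eta(K+2\mathbb Z)$. An unstable coordinate alternates almost deterministically between the lattice points around its target. If the target is close to a lattice point, that coordinate is nearly exact at every second step and forgets almost all gradient noise. We call this **resonance** and measure what it can achieve, for diagonal covariances with $\beta>2$.

- **A corrected scaling law.** The floor $\eta^2$ is right for the average loss of two consecutive steps. As a lower bound for the last iterate, it fails for every target (Section 3).
- **The optimal rate for typical targets.** One learning rate can align about $\log D$ coordinates and no more. When $s<1$, this multiplies the effective data budget by $\log^{\beta/2-1}D$ (Theorem 4.1).
- **The limit over all targets.** We give an explicit exponent that no target can exceed and that power-of-two targets attain (Theorem 4.3).

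For example, let $\lambda_j\asymp j^{-4}$ and $|\theta_j^*|\asymp1$. The stable optimum is $D^{-3/5}$. The unrestricted optimum is $(D\log D)^{-3/5}$ for typical targets and $D^{-3/4}$ for the most favorable ones.

## 2 Setup

**Notation.** The constants in $\asymp$, $\lesssim$ and $\gtrsim$, and those written $c$ or $C$, depend only on the constants in the assumptions below. Statements about the budget $D$ hold for sufficiently large $D$, with a threshold that may depend on the target. We write $x_\pm=\max\{\pm x,0\}$.

**Feature-space linear regression.** Features are $\boldsymbol\phi\sim\mathcal N(\mathbf 0,\mathbf H)$ with $\mathbf H=\mathrm{diag}(\lambda_1,\lambda_2,\dots)$. Labels are $y=\langle\boldsymbol\phi,\boldsymbol\theta^*\rangle+\epsilon$ with independent $\epsilon\sim\mathcal N(0,1)$. As in Wang et al. (2026), the dimension is infinite. The excess risk is $\mathcal L(\boldsymbol\theta)=\frac12\sum_j\lambda_j(\theta_j-\theta_j^*)^2$.

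**Assumption 2.1** (Power laws). $\lambda_j\asymp j^{-\beta}$ and $\lambda_j|\theta_j^*|^2\asymp j^{-\alpha}$, with $\beta>2$ and $\alpha>1$.

This assumption is in force throughout. Set

$$s=\frac{\alpha-1}{\beta},\qquad \gamma=\frac{\alpha-\beta}{2},\qquad r_0=\frac{2s}{2s+1},$$

so that $|\theta_j^*|\asymp j^{-\gamma}$. Results about typical targets also use the following.

**Assumption 2.2** (Typical target). $\theta_j^*=j^{-\gamma}\omega_j$, where the $\omega_j$ are independent, satisfy $|\omega_j|\asymp1$, and have uniformly bounded densities.

**Gradient noise.** Unless stated otherwise, each result holds in both of the following models.

- **(G)** $\mathbf g_k=\nabla\mathcal L(\boldsymbol\theta_k)+\boldsymbol\xi_k$ with independent $\boldsymbol\xi_k\sim\mathcal N(\mathbf 0,\mathbf H/B)$. This is the model of Li et al. (2026).
- **(M)** $\mathbf g_k$ is the average of $(\langle\boldsymbol\phi,\boldsymbol\theta_k\rangle-y)\boldsymbol\phi$ over $B$ fresh samples.

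For a fixed target, define

$$\mathcal E(\eta,B,K)=\mathbb E[\mathcal L(\boldsymbol\theta_K)],\qquad \mathcal E^*(D)=\inf_{\eta>0,\ BK\le D}\mathcal E(\eta,B,K),$$

where $B$ and $K$ are positive integers.

## 3 Scaling Law Beyond the Stable Regime

Let $\rho=\eta\sqrt B$. The law has three terms:

$$
\begin{aligned}
\mathcal S&=(\rho K)^{-2s}+\mathbf 1_{\{\alpha<\beta\}}(\eta K)^{-\frac{2(\alpha-1)}{\beta-\alpha}}&&\text{(signal learning)},\\
\mathcal V&=\min\{\rho,\rho^{2/\beta}\}/B&&\text{(noise accumulation)},\\
\mathcal Q_K(\eta)&=\sum_j\lambda_j\,\mathrm{dist}\big(\theta_j^*,\eta(K+2\mathbb Z)\big)^2&&\text{(lattice error)}.
\end{aligned}
$$

The lattice error depends on $K$ only through its parity.

**Theorem 3.1** (Scaling law with lattice error).

(a) *If $\eta K\le|\theta_1^*|/2$, then $\mathcal E\gtrsim1$. Otherwise $\mathcal E\gtrsim\mathcal S+\mathcal V+\mathcal Q_K(\eta)$.*

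(b) *There is a constant $C_0\ge1$ such that in model (G), whenever $\eta K\ge C_0$,*

$$\mathcal E(\eta,B,K)\asymp\mathcal S+\mathcal V+\mathcal Q_K(\eta).\tag{2}$$

*The same holds in model (M) if in addition $\eta\le1$ and $\mathcal V\log^2(2BK)$ is below a small constant.*

The proof is in Appendices A and B.

**Comparison with the earlier law.** If $\rho\le1$, then $\mathcal Q_K\lesssim\eta^2\le\mathcal V=\eta/\sqrt B$. This recovers the stable law of Li et al. (2026) without their attractivity assumption (Assumption F.3).

If $\rho\ge1$, then $\mathcal V\le\eta^2$. The distances from a real number to the even and the odd integers sum to one, so $\mathcal Q_0+\mathcal Q_1\asymp\eta^2$. Their unstable law therefore holds after averaging the losses at steps $K$ and $K+1$. Their Proposition F.4 bounds the larger of two consecutive residuals from below, but the proof of their Theorem F.10 applies this bound at a single step. The next result shows that the difference matters.

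**Proposition 3.2** (Resonant learning rates).

(a) *For every target, $\mathcal Q_0(\eta)\lesssim\eta^2\log^{1-\beta}(1/\eta)$ along some sequence $\eta\to0$.*

(b) *Under Assumption 2.2, almost surely, for all sufficiently small $\eta_0$ and both parities of $K$,*

$$\min_{\eta\in[\eta_0/2,\eta_0]}\mathcal Q_K(\eta)\asymp\eta_0^2\log^{1-\beta}(1/\eta_0).$$

The proof is in Appendix C. Taking $\eta$ from (a), with $B$ large and $K$ large and even, gives $\mathcal E=o(\eta^2)$. In model (G), deleting coordinates only lowers the loss, so this also happens in finite dimension.

**Proof intuition.** About $m=\rho^{2/\beta}$ coordinates are unstable. When they are aligned with the lattice, the floor drops from $\eta^2=m^\beta/B$ to $\mathcal V=m/B$. Coordinate $j\le m$ need only be aligned to a relative precision polynomial in $j/m$. The product of these precisions is $e^{-\Theta(m)}$, while a factor-two window holds about $1/\eta$ essentially different learning rates. One can therefore afford $m\asymp\log(1/\eta)$.

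## 4 Consequences for a Fixed Data Budget

The results of this section are proved in Appendix D.

### 4.1 Typical targets gain a power of the logarithm

Define

$$\nu=\begin{cases}\beta/2-1,&s<1,\\(\beta-3)_+/2,&s=1,\\0,&s>1.\end{cases}$$

**Theorem 4.1** (Optimal data scaling). *Under Assumption 2.2, almost surely,*

$$\mathcal E^*(D)\asymp\big(D\log^\nu D\big)^{-\frac{2s}{2s+1}}.\tag{3}$$

*If $s<1$, the following also hold.*

(a) *Every configuration with $BK\le D$ and risk within a fixed factor of $\mathcal E^*(D)$ satisfies, with constants depending on that factor,*

$$\eta\sqrt B\asymp\log^{\beta/2}D,\qquad B\asymp\frac{\log D}{\mathcal E^*(D)}.$$

(b) *The rate (3) is attained by a learning rate computed from $\alpha$, $\beta$, the leading $O(\log D)$ eigenvalues, and one pilot mini-batch charged to the budget.*

Thus, for typical targets with $s<1$, every rate-optimal run is unstable. The optimal batch size is unique up to constants, and smaller batches use the data less efficiently. Part (b) shows that the gain needs no prior knowledge of the target's coefficients.

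For arbitrary targets, the gain persists along a sequence of budgets but is not uniform.

**Proposition 4.2** (Arbitrary targets).

(a) *Every target satisfies $\mathcal E^*(D)\lesssim(D\log^\nu D)^{-r_0}$ for infinitely many $D$.*

(b) *If $\theta_2^*-\theta_1^*=D^{-r_0/2}$ at some budget $D$, then $\mathcal E^*(D)\asymp D^{-r_0}$ at that budget.*

### 4.2 The largest possible data exponent

Define

$$r^*=\max\Big\{r_0,\frac{\alpha-1}{\tau}\Big\},\qquad
\tau=\begin{cases}\dfrac{\beta(\alpha+\beta-2)}{2(\beta-1)},&\alpha\le\beta,\\[2mm] \beta+\min\{\beta,3\}\,\dfrac{\alpha-\beta}{2},&\alpha\ge\beta.\end{cases}$$

A direct comparison shows that $r^*>r_0$ exactly when $\alpha<\max\{\beta+1,2\beta-2\}$.

**Theorem 4.3** (Range of data exponents).

(a) *Every target satisfies $\mathcal E^*(D)\gtrsim D^{-r^*}$.*

(b) *If every $|\theta_j^*|$ is an integer power of two, then $\mathcal E^*(D)\asymp D^{-r^*}$.*

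(c) *For every $r\in(r_0,r^*]$, some target satisfying Assumption 2.1 has $\mathcal E^*(D)\asymp D^{-r}$.*

- **Source and capacity do not determine the exponent.** Rounding each entry to a signed power of two preserves Assumption 2.1. For a typical target, it changes the optimal exponent from $r_0$ to $r^*$.
- **Resonance cannot replace learning-rate decay.** In their SDE model, Wang et al. (2026) obtain the exponent $\min\{2s,(\alpha-1)/\alpha\}$ with decaying schedules. The exponent $r^*$ equals it at $\alpha=\beta$ and is strictly smaller otherwise. Part (a) makes this gap valid for every target, batch size and constant learning rate.

# Appendix

## A One-Dimensional Dynamics

Fix a coordinate $j$. Put $X_k=(\theta_{k,j}-\theta_j^*)/\eta$ and $a=a_j=\rho\sqrt{\lambda_j}$. Then $X_{k+1}=X_k-S_k$ with $S_k\in\{\pm1\}$, and the coordinate contributes

$$\tfrac12\lambda_j\eta^2\,\mathbb E X_K^2=\frac{a^2}{2B}\,\mathbb EX_K^2$$

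to the risk. Let $\mathcal F_k$ be the history and $\mu_k=\mathbb E[S_k\mid\mathcal F_k]$. Call a step *outward* if $S_k=-\mathrm{sgn}(X_k)$. For a constant $\kappa\in(0,1]$, consider three conditions.

- **(H1)** $|\mu_k|\le a|X_k|$.
- **(H2)** $\mathrm{sgn}(X_k)\mu_k\ge\kappa\min\{a|X_k|,1\}$.
- **(H3)** When $|X_k|\ge1/2$, an outward step has conditional probability at most $\frac12e^{-\kappa a^2}$.

In model (G), $S_k=\mathrm{sgn}(aX_k+z)$ with $z$ standard normal, so $\mu_k=2\Phi(aX_k)-1$, where $\Phi$ is the normal distribution function. All three conditions hold with $\kappa=1/8$, by concavity of $\Phi$ on $[0,\infty)$ and the bound $\Phi(-t)\le\frac12e^{-t^2/2}$.

The upper bounds below use exponential Lyapunov functions, as in Hajek (1982) and in Theorem H.4 of Li et al. (2026).

**Lemma A.1.** *Let $\Delta=\mathrm{dist}(X_0,K+2\mathbb Z)$. Assume (H1) in part (a), and (H2) and (H3) in the other parts. Constants depend only on $\kappa$.*

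(a) *If $a\le1/4$, then $\mathbb EX_K^2\ge(1-2a)^KX_0^2+\frac14\min\{K,1/a\}$.*

(b) *If $a\le1$ and $K\ge C|X_0|$, then $\mathbb EX_K^2\lesssim X_0^2e^{-caK}+1/a$.*

(c) *If $a\ge1$ and $K\ge C|X_0|$, then $\mathbb EX_K^2\lesssim\Delta^2+e^{-ca^2}$.*

(d) *With $\bar a=\max\{a,\sqrt a\}$, for every $t\ge0$,*

$$\mathbb P\Big(\max_{k\le K}|X_k|>|X_0|+2+\frac{1+t}{\bar a}\Big)\le Ke^{-\kappa t}.$$

*Proof.* (a) By (H1),

$$\mathbb E[X_{k+1}^2\mid\mathcal F_k]=X_k^2-2X_k\mu_k+1\ge(1-2a)X_k^2+1.$$

Iterate, and use $\sum_{k<K}(1-2a)^k\ge(1-e^{-2aK})/(2a)\ge\frac14\min\{K,1/a\}$.

(b) Let $h=\kappa a/2$ and $U(x)=\cosh(hx)-1$. At $X_k=x$,

$$\mathbb E[U(X_{k+1})\mid\mathcal F_k]=U(x)+(\cosh h-1)(U(x)+1)-\mu_k\sinh h\,\sinh(hx).$$

For $x\ne0$, we have $|\sinh(hx)|=U(x)\coth(h|x|/2)\ge U(x)\max\{1,2/(h|x|)\}$. Hence (H2) gives $\mu_k\sinh h\sinh(hx)\ge\kappa hU(x)$. Since $\cosh h-1\le h^2\le\kappa h/2$,

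$$\mathbb E[U(X_{k+1})\mid\mathcal F_k]\le(1-\kappa h/2)U(X_k)+h^2.$$

Iterating and using $\frac12h^2x^2\le U(x)\le\frac12h^2x^2e^{h|x|}$ yields

$$\mathbb EX_K^2\le X_0^2e^{h|X_0|-\kappa hK/2}+\frac4{\kappa h}.$$

This proves (b) for $K\ge4|X_0|/\kappa$.

(c) By parity, $|X_K|\in\{\Delta,2-\Delta,2+\Delta,\dots\}$. If $|X_K|\le3/2$, then either $|X_K|=\Delta$ or $\Delta\ge1/2$. In both cases $|X_K|\le3\Delta$.

For the event $|X_K|>3/2$, let $Y_k=\max\{0,\lceil|X_k|-3/2\rceil\}$ and $p=\frac12e^{-\kappa a^2}$. By (H3), $Y_k$ increases by one with conditional probability at most $p$. Otherwise it decreases by one, or stays at zero if it is already there.

Put $w=\sqrt{(1-p)/p}$ and $\psi=2\sqrt{p(1-p)}$. Then $e^{\kappa/2}\le w\le e^{a^2}$. Also $\psi\le e^{-c_1a^2}$ for some $c_1>0$, because $a^{-2}\log(1/\psi)$ is positive and continuous on $[1,\infty)$ and tends to $\kappa/2$.

The process $U_k=w^{Y_k}\mathbf 1_{\{Y_k\ge1\}}$ satisfies $\mathbb E[U_{k+1}\mid\mathcal F_k]\le\psi U_k+\psi/2$. For $K\ge2|X_0|/c_1$, it follows that

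$$\mathbb EU_K\le\psi^Kw^{|X_0|}+\frac{\psi}{2(1-\psi)}\lesssim e^{-c_1a^2/2}.$$

On $\{Y_K\ge1\}$ we have $X_K^2\le(Y_K+3/2)^2\lesssim U_K$, which proves (c).

(d) Let $\ell=\max\{|X_0|,1,1/\bar a\}$. While $|X_k|>\ell$, the ratio of inward to outward probability is at least $e^{\kappa\bar a}$. This follows from (H2) if $a\le1$ and from (H3) if $a\ge1$. Thus $e^{\kappa\bar a|X_k|}$ is a supermartingale during each excursion above $\ell$.

An excursion starts at height at most $\ell+1$. By the maximal inequality, it exceeds $\ell+1+t/\bar a$ with probability at most $e^{-\kappa t}$. At most $K$ excursions start by time $K$. $\square$

## B Derivation of the Scaling Law

Since $a_j\asymp\rho j^{-\beta/2}$ and $\beta>2$,

$$\frac1B\sum_j\min\{a_j,1\}\asymp\mathcal V.\tag{4}$$

### B.1 Gaussian gradient noise

**Lower bound.** A coordinate with $|\theta_j^*|\ge2\eta K$ keeps at least a quarter of its initial loss. This proves the first claim of Theorem 3.1(a). For $\eta K>|\theta_1^*|/2$ and $\alpha<\beta$, summing over these coordinates gives the second term of $\mathcal S$.

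From now on $\rho K\ge\eta K\gtrsim1$. By Lemma A.1(a), coordinates with $a_jK\le1/4$ keep at least half of their initial loss. They include all $j\ge C(\rho K)^{2/\beta}$, which gives the first term of $\mathcal S$.

For the noise term, suppose first that $a_1\le1/4$. By Lemma A.1(a), the first coordinate contributes $\gtrsim\min\{K\rho^2,\rho\}/B\gtrsim\mathcal V$. Otherwise $\rho\gtrsim1$, and $\asymp\rho^{2/\beta}$ coordinates have $c\le a_j\le1/4$. Each contributes $\gtrsim1/B$.

Finally, $\mathcal L(\boldsymbol\theta_K)\ge\mathcal Q_K(\eta)/2$ because $\theta_{K,j}\in\eta(K+2\mathbb Z)$.

**Upper bound.** Consider the coordinates with $K<C|X_0|$, that is, $|\theta_j^*|>\eta K/C$. If $\alpha\ge\beta$, there are none once $C_0$ is large. If $\alpha<\beta$, each has $|X_K|\le(1+C)|X_0|$, so their total contribution is at most a constant times the second term of $\mathcal S$.

For the other coordinates, use Lemma A.1(b) and (c), together with $a^2e^{-ca^2}\lesssim1$. Their contribution is at most a constant times

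$$\sum_jj^{-\alpha}e^{-c\rho Kj^{-\beta/2}}+\frac1B\sum_j\min\{a_j,1\}+\mathcal Q_K(\eta).$$

Split the first sum at $j=(\rho K)^{2/\beta}$ and use $e^{-x}\lesssim x^{-2\alpha/\beta}$ below the split. This bounds it by $C(\rho K)^{-2s}$, and (4) completes the proof. $\square$

### B.2 True mini-batch gradients

Write $\boldsymbol\delta=\boldsymbol\theta_k-\boldsymbol\theta^*$. A sample's residual is $\phi_j\delta_j$ plus a centered Gaussian that is independent of $\phi_j$ and has variance $R^2=1+\sum_{i\ne j}\lambda_i\delta_i^2$. Conditioning on the $B$ values of $\phi_j$ shows that, given $\mathcal F_k$,

$$S_k\overset{d}{=}\mathrm{sgn}(aX_kW/R+z),\qquad W\ge0,\quad BW^2\sim\chi_B^2,$$

with $z$ an independent standard normal variable. Since $R\ge1$ and $\mathbb EW\le1$, condition (H1) holds. The lower bound of B.1 therefore applies unchanged.

For the upper bound, let $\eta\le1$ and $M=1+\frac32\sum_j\lambda_j(|\theta_j^*|^2+4)$. While $\mathcal L(\boldsymbol\theta_k)\le M$, we have $R^2\le1+2M$. The Paley–Zygmund inequality gives $\mathbb P(W\ge1/2)\ge3/16$, which implies (H2). For $|X_k|\ge1/2$, the outward probability is at most

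$$\tfrac12\mathbb Ee^{-a^2W^2/(8R^2)}=\tfrac12\Big(1+\frac{a^2}{4R^2B}\Big)^{-B/2}.$$

This implies (H3), because $a^2/B=\eta^2\lambda_j\lesssim1$.

Define an auxiliary process that follows (M) until its loss first exceeds $M$ and follows (G) afterwards. It satisfies (H2) and (H3) at all times with a constant $\kappa$, so the upper bound of B.1 applies to it.

Put $D=BK$ and apply Lemma A.1(d) to coordinate $j$ with $t_j=4\kappa^{-1}\log(2jD)$. With probability at least $1-D^{-3}$, the auxiliary loss at every $k\le K$ is at most

$$M-1+\frac{3}{2B}\sum_j(1+t_j)^2\min\{a_j,1\}\le M-1+C\mathcal V\log^2(2D)\le M.$$

The first inequality uses $\rho\le\sqrt D$, and the second uses the hypothesis on $\mathcal V$. On this event the auxiliary and true processes coincide.

On the complement, the true loss is $\lesssim(1+\eta K)^2\lesssim D^2$. This adds $O(1/D)$ to the risk, and $1/D\le\mathcal V$ because $\rho K\ge1$. $\square$

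## C Existence and Limits of Resonance

We prove Proposition 3.2 by weighted versions of classical arguments. Part (a) is Dirichlet's pigeonhole argument. The upper bound in (b) follows the kernel proof of Kronecker's theorem (Bohr & Jessen, 1932; see Gonek & Montgomery, 2016, for quantitative forms). The lower bound is a Borel–Cantelli argument of the kind used in metric Diophantine approximation.

Write $\mathcal Q_K(\eta)=\eta^2F_K(1/\eta)$, where

$$F_K(q)=\sum_j\lambda_j\,\mathrm{dist}(q\theta_j^*,K+2\mathbb Z)^2.$$

For an integer $m$ and $j\le m$, let $M_j=\lceil(m/j)^\beta\rceil$. Since $m^m/m!\le e^m$, with $C_1=\beta+\log7$ we have

$$\prod_{j\le m}(2M_j+3)\le e^{C_1m},\qquad\sum_{j\le m}\frac{\lambda_j}{M_j}+\sum_{j>m}\lambda_j\lesssim m^{1-\beta}.\tag{5}$$

**Part (a).** Divide $[0,1)^m$ into boxes with sides $1/M_j$. Two of the points $(n\theta_j^*\bmod1)_{j\le m}$, for $0\le n\le\prod_jM_j$, share a box. Their difference gives an integer $1\le n_m\le e^{C_1m}$ with $\mathrm{dist}(n_m\theta_j^*,\mathbb Z)\le1/M_j$ for all $j\le m$. By (5),

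$$F_0(2n_m)\lesssim m^{1-\beta}\lesssim\log^{1-\beta}(2n_m).$$

If $(n_m)$ is unbounded, take $\eta=1/(2n_m)$ along a subsequence. Otherwise $F_0(2n)=0$ for some $n\ge1$, and $F_0$ vanishes at all multiples of $2n$.

**Part (b), upper bound.** Let $\mathbf n\in\mathbb Z^m$ be nonzero with $|n_j|\le M_j+1$. Conditioning on all coordinates except one with $n_j\ne0$ gives

$$\mathbb P\Big(\Big|\sum_jn_j\theta_j^*\Big|\le e^{-2C_1m}\Big)\lesssim m^{|\gamma|}e^{-2C_1m}.$$

There are at most $e^{C_1m}$ such vectors. By Borel–Cantelli, almost surely, for all large $m$ and all such $\mathbf n$,

$$\Big|\sum_jn_j\theta_j^*\Big|>e^{-2C_1m}.\tag{6}$$

Let $T=1/\eta_0$ and $m=\lfloor\log T/(4C_1)\rfloor$. Define

$$t_j(q)=\frac\pi2(q\theta_j^*-K),\qquad\Pi(q)=\prod_{j\le m}\cos^{2M_j}t_j(q).$$

Each of $\Pi$ and $\Pi\sin^2t_j$ has the form $\sum_{\mathbf n}c_{\mathbf n}e^{2i\langle\mathbf n,\mathbf t\rangle}$, with frequencies in the range above and $\sum|c_{\mathbf n}|\le1$. Their constant terms are $\Pi_0$ and $\Pi_0/(2M_j+2)$ respectively, where

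$$\Pi_0=\prod_{j\le m}\binom{2M_j}{M_j}4^{-M_j}\ge\prod_{j\le m}\frac1{2M_j+1}\ge e^{-C_1m}.$$

By (6), the average of each function over $q\in[T,2T]$ differs from its constant term by at most

$$e^{2C_1m}/T\le e^{-2C_1m}\le\Pi_0/(2M_j+2).$$

Hence the $\Pi$-weighted average of $\sin^2t_j$ is at most $2/M_j$. Some $q\in[T,2T]$ therefore satisfies

$$\sum_{j\le m}\lambda_j\sin^2t_j(q)\le2\sum_{j\le m}\lambda_j/M_j.$$

Since $\mathrm{dist}(q\theta_j^*,K+2\mathbb Z)\le|\sin t_j(q)|$, (5) gives $F_K(q)\lesssim\log^{1-\beta}T$.

**Part (b), lower bound.** For a large integer $l$, let $m=4l$, $q\in[e^l,e^{l+1}]$ and $m<j\le2m$. The variable $q\theta_j^*$ has density $\lesssim j^\gamma/q$ on an interval of length $\lesssim qj^{-\gamma}$, and $qj^{-\gamma}\ge1$. Thus

$$\mathbb P\big(\mathrm{dist}(q\theta_j^*,\mathbb Z)\le2\delta\big)\le C_2\delta.$$

Fix $\delta>0$ with $2\sqrt{C_2\delta}\le1/e$. By independence, the probability that this event occurs for at least $m/2$ of these indices is at most $2^m(C_2\delta)^{m/2}\le e^{-4l}$.

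Apply this on a grid of spacing $e^{-l}$, which has $O(e^{2l})$ points. For large $l$, moving $q$ by $e^{-l}$ moves each $q\theta_j^*$ with $m<j\le2m$ by at most $\delta$. By Borel–Cantelli, almost surely, for all large $l$ and every $q\in[e^l,e^{l+1}]$, at least $m/2$ of the distances exceed $\delta$. Therefore $F_K(q)\gtrsim m^{1-\beta}\asymp\log^{1-\beta}q$. $\square$

## D Optimization of the Hyperparameters

Suppose $BK\le D$ and the risk $\varepsilon=\mathcal E(\eta,B,K)$ is below a small constant. Write $\varepsilon=J^{1-\alpha}$. Theorem 3.1(a) gives

$$\rho K\gtrsim\varepsilon^{-1/(2s)}=J^{\beta/2},\qquad\eta K\gtrsim J^{\gamma_-},\qquad B\gtrsim\frac{\min\{\rho,\rho^{2/\beta}\}}{\varepsilon}.\tag{7}$$

Conversely, these three inequalities imply $\mathcal S+\mathcal V\lesssim\varepsilon$.

**Stable baseline.** If $\rho\le1$, then (7) gives $D\gtrsim\varepsilon^{-1/r_0}$, that is, $\varepsilon\gtrsim D^{-r_0}$. The choice $B=1$, $K=D$, $\eta=D^{-r_0}$ attains this rate for every target.

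Every configuration constructed in this appendix has $\eta\le1$ and a noise term polynomially small in $BK$. Theorem 3.1(b) therefore applies in both noise models.

### D.1 Proof of Theorem 4.1

**Lower bound.** By the baseline, we may assume $\varepsilon\lesssim D^{-r_0}$ and $\rho\ge1$. Put $m=\rho^{2/\beta}$ and $\Lambda=\log D$.

Almost surely $\theta_1^*/\theta_2^*$ is irrational. The function $\eta\mapsto\sum_{j\le2}\lambda_j\mathrm{dist}(\theta_j^*,\eta\mathbb Z)^2$ is then continuous and positive, and it is constant for large $\eta$. It is at most $2\varepsilon$, so $\eta$ is small when $D$ is large.

Proposition 3.2(b) and $1/\eta\lesssim K\le D$ now give $\eta^2\lesssim\varepsilon\Lambda^{\beta-1}$. Combining $B=m^\beta/\eta^2$ with (7),

$$B\gtrsim\varepsilon^{-1}\max\{m,\ m^\beta\Lambda^{1-\beta}\}.\tag{8}$$

The first inequality of (7) yields

$$D\gtrsim\varepsilon^{-1/r_0}\max\{m^{1-\beta/2},\ m^{\beta/2}\Lambda^{1-\beta}\}\ge\varepsilon^{-1/r_0}\Lambda^{1-\beta/2}.\tag{9}$$

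The second yields $D\gtrsim B/\eta=B^{3/2}/\rho$, so

$$D\gtrsim\varepsilon^{-3/2}\max\{m^{(3-\beta)/2},\ m^\beta\Lambda^{3(1-\beta)/2}\}\ge\varepsilon^{-3/2}\Lambda^{-(\beta-3)_+/2}.\tag{10}$$

In both displays, the last step uses the first entry of the maximum when $1\le m\le\Lambda$ and the second when $m\ge\Lambda$.

Inequality (9) proves the lower bound for $s<1$, and (10) proves it for $s=1$. For $s>1$ we have $r_0>2/3$, so (10) suffices again.

**Part (a).** Let $s<1$ and let $\varepsilon$ be of order (3). The baseline excludes $\rho\le1$, and (9) forces $m\asymp\Lambda$. Then (8) gives $B\gtrsim\Lambda/\varepsilon$, while (7) gives $B\le D/K\lesssim D\rho\,\varepsilon^{1/(2s)}\asymp\Lambda/\varepsilon$.

**Upper bound.** The baseline covers $\nu=0$, so assume $\nu>0$. For small $\eta_0$, set

$$m=\log(1/\eta_0),\qquad\varepsilon=\eta_0^2m^{1-\beta}=J^{1-\alpha},\qquad B=\lceil m/\varepsilon\rceil.$$

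Let $K$ be the least even integer exceeding $\varepsilon^{-1/(2s)}m^{-\beta/2}+2C_0/\eta_0$. The first summand dominates if $s<1$, and the second if $s=1$. In both cases,

$$BK\asymp\varepsilon^{-1/r_0}m^{-\nu},\qquad m\asymp\log(BK).\tag{11}$$

Every $\eta\in[\eta_0/2,\eta_0]$ has $\rho\asymp m^{\beta/2}$ and $\eta K\ge C_0$. It also has $\eta K\gtrsim J^{\gamma_-}(J/m)^{1/2}\ge J^{\gamma_-}$ when $\alpha<\beta$. So (7) holds, and

$$\mathcal E(\eta,B,K)\lesssim\varepsilon+\mathcal Q_0(\eta)\qquad\text{for all }\eta\in[\eta_0/2,\eta_0].\tag{12}$$

By Proposition 3.2(b), some $\eta^\circ$ in this window has $\mathcal Q_0(\eta^\circ)\lesssim\varepsilon$. Given $D$, choose $\eta_0$ so that $\varepsilon=C(D\log^\nu D)^{-r_0}$. For large $C$, (11) gives $B(K+1)\le D$. This proves (3).

**Part (b).** Spend one batch on a gradient $\mathbf g$ at $\mathbf 0$, and set $\hat\theta_j=-g_j/\lambda_j$. In both models, $g_j$ has mean $-\lambda_j\theta_j^*$ and variance $\lesssim\lambda_j/B$. Hence $Z^2=\sum_{j\le m}\lambda_j(\hat\theta_j-\theta_j^*)^2$ satisfies $\mathbb EZ^2\lesssim m/B\le\varepsilon$.

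Let $\hat\eta$ be the smallest minimizer of $\sum_{j\le m}\lambda_j\mathrm{dist}(\hat\theta_j,2\eta\mathbb Z)^2$ over $\eta\in[\eta_0/2,\eta_0]$. Distance to a set is 1-Lipschitz, so two applications of the triangle inequality give

$$\mathcal Q_0(\hat\eta)\le\Big(\sqrt{\mathcal Q_0(\eta^\circ)}+2Z\Big)^2+\eta_0^2\sum_{j>m}\lambda_j.$$

The expectation of the right side is $\lesssim\varepsilon$. Apply (12) conditionally on the pilot batch. $\square$

### D.2 Proof of Proposition 4.2

(a) The baseline covers $\nu=0$. For $\nu>0$, note that (11) and (12) hold for every target. Apply them with $\eta=\eta_0$ along the sequence from Proposition 3.2(a).

(b) Any two points of $\eta(K+2\mathbb Z)$ differ by an element of $2\eta\mathbb Z$. Consequently,

$$|\theta_i^*-\theta_j^*|=h\le\eta\quad\Longrightarrow\quad\max_{l\in\{i,j\}}\mathrm{dist}\big(\theta_l^*,\eta(K+2\mathbb Z)\big)\ge h/2.\tag{13}$$

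If $\eta\ge D^{-r_0/2}$, then (13) gives $\mathcal Q_K\gtrsim D^{-r_0}$. If $\eta<D^{-r_0/2}$ and $\rho\ge1$, then $\rho K\le D\eta^2/\rho\le D^{1-r_0}$, so $\mathcal S\ge D^{-r_0}$. Theorem 3.1(a) gives the lower bound in both cases. The baseline handles $\rho\le1$ and the upper bound. $\square$

### D.3 Proof of Theorem 4.3

For $\zeta\ge0$, consider two properties of a target, each required for all large $J$.

- **(T1)** If $\mathcal Q_K(\eta)\le2J^{1-\alpha}$, then $\eta\lesssim J^{-\zeta}$.
- **(T2)** For some constant $c\le1$, every power of two $\eta\le cJ^{-\zeta}$ has $\mathcal Q_0(\eta)\lesssim J^{1-\alpha}$.

Define

$$b(t)=\max\{t+\alpha-1,\ \beta t+2\zeta\},\qquad f_\zeta(t)=b(t)-\frac{\beta t}2+\frac12\max\{\beta,\ b(t)+2\gamma_-\},$$

$$r(\zeta)=\max\Big\{r_0,\ \frac{\alpha-1}{\min_{t\ge0}f_\zeta(t)}\Big\}.$$

**Lemma D.1.** *Property (T1) implies $\mathcal E^*(D)\gtrsim D^{-r(\zeta)}$. Property (T2) implies $\mathcal E^*(D)\lesssim D^{-r(\zeta)}$.*

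*Proof.* The baseline accounts for $\rho\le1$ and for the entry $r_0$.

For the lower bound, write $\rho=J^{\beta t/2}$ with $t\ge0$. From (7), (T1) and $B=\rho^2/\eta^2$, we get $B\gtrsim J^{b(t)}$. Also (7) gives $K\gtrsim\max\{J^{\beta/2},J^{\gamma_-}\sqrt B\}/\rho$. Multiplying, $D\gtrsim J^{f_\zeta(t)}$.

For the upper bound, let $t$ minimize $f_\zeta$ on $[0,\infty)$ and take $B=\lceil J^{b(t)}\rceil$. Let $\eta$ be the largest power of two not exceeding $cJ^{(\beta t-b(t))/2}$, which is at most $cJ^{-\zeta}$. Let $K$ be the least even integer with $\rho K\ge J^{\beta/2}$ and $\eta K\ge C_0J^{\gamma_-}$. Then (7) holds and $BK\asymp J^{f_\zeta(t)}$. By (T2) and Theorem 3.1(b), the risk is $\lesssim J^{1-\alpha}$. $\square$

**Part (a).** A coordinate with $|\theta_j^*|\le\eta/2$ contributes at least $\lambda_j|\theta_j^*|^2$ to $\mathcal Q_K$. A small lattice error therefore forces $\eta<2|\theta_1^*|$. If $\gamma>0$, summing over such coordinates also gives $\mathcal Q_K(\eta)\gtrsim\eta^{(\alpha-1)/\gamma}$. So every target satisfies (T1) with $\zeta=\gamma_+$. It remains to show $r(\gamma_+)=r^*$.

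*Case 1: $\alpha<\beta$.* Let $t_1=(\alpha-1)/(\beta-1)<1$. On $[0,t_1]$ we have $b(t)+2\gamma_-=t+\beta-1\le\beta$, so $f_0$ has slope $1-\beta/2<0$. Beyond $t_1$ its slope is at least $\beta/2$. The minimum is $f_0(t_1)=\beta(1+t_1)/2=\tau$.

*Case 2: $\alpha\ge\beta$.* On the real line, $f_\gamma$ has breakpoints at $t_0=1-2\gamma$ and at $1$. Its successive slopes are $1-\beta/2$, $(3-\beta)/2$ and $\beta$. The minimum is $f_\gamma(1)=\beta+3\gamma$ if $\beta\ge3$, and $f_\gamma(t_0)=\beta+\beta\gamma$ if $\beta<3$. In both cases it equals $\tau$.

The minimizer is negative only when $\beta<3$ and $t_0<0$. Then

$$\tau-(\alpha-1+\beta/2)=(\beta/2-1)(\alpha-\beta-1)>0.$$

Since $r_0=(\alpha-1)/(\alpha-1+\beta/2)$, both $r(\gamma)$ and $r^*$ equal $r_0$ in this case.

**Part (b).** Let $\eta$ be a power of two. Every coordinate with $|\theta_j^*|\ge2\eta$ lies in $2\eta\mathbb Z$, and every other coordinate contributes at most $\lambda_j|\theta_j^*|^2$ to $\mathcal Q_0$. If $\gamma\le0$, there are no others once $\eta$ is below a small constant. If $\gamma>0$ and $\eta\le J^{-\gamma}$, the others all have $j\gtrsim J$. Hence (T2) holds with $\zeta=\gamma_+$.

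**Part (c).** Fix $u>\gamma_+$, and let $h_i$ be the largest power of two not exceeding $i^{-u}$. Define

$$\theta_{2i-1}^*=h_i\lceil i^{-\gamma}/h_i\rceil,\qquad\theta_{2i}^*=\theta_{2i-1}^*+h_i.$$

Both entries lie in $[i^{-\gamma},3i^{-\gamma}]$, so Assumption 2.1 holds. For $\eta\le2|\theta_1^*|$, (13) gives

$$\mathcal Q_K(\eta)\gtrsim\sum_{i:\,h_i\le\eta}i^{-\beta}h_i^2\asymp\eta^{2+(\beta-1)/u},$$

with constants that may depend on $u$. For a power of two $\eta\le1$, the pairs with $h_i\ge2\eta$ lie in $2\eta\mathbb Z$. Thus

$$\mathcal Q_0(\eta)\lesssim\eta^2\sum_{i:\,h_i\le\eta}i^{-\beta}\asymp\eta^{2+(\beta-1)/u}.$$

So (T1) and (T2) both hold with $\zeta=(\alpha-1)u/(2u+\beta-1)$, and Lemma D.1 gives $\mathcal E^*(D)\asymp D^{-r(\zeta)}$.

As $u$ varies, $\zeta$ covers $(\gamma_+,(\alpha-1)/2)$. The function $r(\zeta)$ is continuous, because $|f_\zeta-f_{\zeta'}|\le3|\zeta-\zeta'|$. It equals $r^*$ at the left endpoint. At the right endpoint $f_\zeta(t)\ge\alpha-1+\beta/2$ for all $t\ge0$, so it equals $r_0$. The intermediate value theorem and part (b) complete the proof. $\square$

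## E Concluding Remarks

For diagonal covariances with $\beta>2$, the rate $D^{-2s/(2s+1)}$ of Li et al. (2026) is the worst-case value of the optimally tuned risk. Typical targets improve on it by exactly the logarithmic factor in (3), and no target improves on $D^{-r^*}$.

These results concern the last iterate at a constant learning rate, and they rely on the iterates staying on a lattice. Weight decay, for example, removes that structure, and we make no claim about language-model training. The lattice persists for non-diagonal covariances, but the coordinates then interact. Whether resonance still helps there is open.
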